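# Optimal Coreset Training via Posterior Sampling: A Two-Thirds Law for Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset methods try to shorten training by concentrating on a few informative examples. Finding those examples takes work, and once that work is counted, random sampling is hard to beat. This raises the question of how much selection can gain at all.

We answer this question for $n$ convex Lipschitz losses in dimension $d$, charging for every evaluation, including those made during selection. Let $\epsilon$ be the target accuracy and put $E=\sqrt d/(n\epsilon)$. Suppose that $n$ is polynomially larger than $d$ and $1\le E\le d^{3/4}$. Then the best method that samples examples independently of the data needs $\tilde\Theta(E)$ epochs, whereas the best method that selects them needs $\tilde\Theta(E^{2/3})$. The optimal rate is attained by coresets selected from logarithmically many posterior samples. Consequently, the oracle complexity of large nonsmooth convex finite sums is $\tilde\Theta(\min\{\epsilon^{-2},\,n+(nd/\epsilon^2)^{1/3}\})$ at every accuracy $\epsilon\ge 1/n$.

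## 1 Introduction

Gradient-based coreset methods alternate between choosing a small subset of the data and training on it [Mirzasoleiman et al., 2020, Yang et al., 2023]. Their weakness is that a subset chosen at one weight vector stops representing the full loss as the weights move. Chang and Khanna [2025] proposed to choose the subset from a few posterior samples around the current weights, so that it represents a whole neighborhood.

Every reselection, however, requires another look at the data. Empirical studies that charge for this often find that random sampling wins [Okanovic et al., 2024, Liu and Han, 2026]. Convergence bounds for coreset SGD do not settle the matter, because they count training steps and compare one upper bound with another. For convex losses in very high dimension, the lower bounds of Woodworth and Srebro [2016] are already matched by methods that sample uniformly.

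We study the regime with many more examples than parameters, and compare the best possible method with selection against the best possible method without it. Posterior sampling turns out to be enough to reach the optimum. A few samples certify that most losses are nearly affine around the current weights. These examples need only occasional visits, and the rest form the coreset. Acceleration then keeps the certificate useful while the search moves far away.

Our contributions are as follows.

- **A provable gain from posterior sampling.** We give a coreset method that uses $\tilde O(E^{2/3})$ epochs, selection included, plus an additive term that depends only logarithmically on $n$ (Theorem 3.3).
- **No selection rule does better.** Every randomized method needs $\tilde\Omega(\min\{E^{2/3},\sqrt d\})$ epochs (Theorem 3.4).
- **The exact strength of the baseline.** Without selection, $\tilde\Theta(E)$ epochs are necessary and sufficient for $1\le E\le d$ (Theorem 3.2).

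At $\epsilon=1/n$, the best earlier bound we know is $\tilde O(nd)$ evaluations. The true complexity is $\tilde\Theta(nd^{1/2})$ without selection and $\tilde\Theta(nd^{1/3})$ with it. Related work is reviewed in Appendix A.1.

## 2 Background

Let $l_1,\dots,l_n:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, and let $\mathbb B$ be the Euclidean unit ball. The training problem is

$$L^*=L(w^*)=\min_{w\in\mathbb B}L(w),\qquad L=\sum_{i=1}^n l_i .$$

A *query* $(i,w)$ returns $l_i(w)$ and a subgradient. These define an affine minorant of $l_i$, which we call its *tangent* at $w$. An *epoch* is $n$ queries. Computation between queries is not counted.

A method has *accuracy* $\epsilon$ if, on every instance, with probability at least $2/3$ it returns $\hat w\in\mathbb B$ with $(L(\hat w)-L^*)/n\le\epsilon$. Throughout, $n\ge d\ge 2$, $0<\epsilon\le1/2$, and

$$E=\frac{\sqrt d}{n\epsilon},\qquad \Lambda=\log\frac{8nd}{\epsilon}.$$

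Tildes hide powers of $\Lambda$, and $C$ denotes a sufficiently large absolute constant. SGD uses $O(\epsilon^{-2})$ queries, and cutting-plane methods use $O(nd\Lambda)$ [Nemirovski and Yudin, 1983].

## 3 Posterior-Certified Coreset Selection: Fewer Epochs Than Any Random Sampling

We first specify the baseline.

**Definition 3.1 (Oblivious method).** A method is *oblivious* if its sequence of queried indices is drawn independently of the instance. Its query points may depend on all earlier answers.

This class includes SGD, random reshuffling, uniformly sampled variance reduction, and all full-batch methods.

**Theorem 3.2 (Without selection).**

1. *An oblivious method attains accuracy $\epsilon$ with $O(n(1+E)\Lambda^2)$ queries.*
2. *If $E\ge1$, every oblivious method with accuracy $\epsilon$ needs $\Omega(n\min\{E,d\})$ queries.*

**Algorithm.** A short oblivious run gives affine minorants $\ell_i\le l_i$, with residuals $r_i=l_i-\ell_i$. A small random pilot subset then defines a convex set $K\ni w^*$, at each point of which few residuals are large. The method keeps a snapshot $x_k$ and a log-concave search distribution $\pi_k$. Appendix A.4 gives the full specification.

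> **Algorithm 1 (one stage).**
> 1. Perturb $x_k$ by $M=O(\Lambda)$ centered and rescaled draws from a spherical Gaussian restricted to $K$.
> 2. Put example $i$ in the coreset $S$ if its residual exceeds a threshold at some perturbed point.
> 3. Build a lower model $\Phi$ of the loss. Query the coreset as often as needed, and the other examples $O(\Lambda)$ times each on average.
> 4. Choose the next snapshot $x_{k+1}$. Reweight $\pi_k$ by $e^{-t\Phi}$, and translate it by the momentum $(1-\tau)(x_{k+1}-x_k)$.

**Theorem 3.3 (With selection).** *If $E\ge1$, this method attains accuracy $\epsilon$ with*

$$O\big(nE^{2/3}\Lambda^5\big)+(dE\Lambda)^{O(1)}$$

*queries. Each coreset is selected from $O(\Lambda)$ posterior samples and has size $(dE\Lambda)^{O(1)}$.*

**Discussion:** The proof tracks the relative entropy from a cloud of points that encodes $w^*$ to the search distribution. Affine lower bounds on the loss are always safe in this analysis, because they depend only on the mean of the cloud. Maxima of tangents make much faster progress, but they also penalize the spread of the cloud. The posterior samples bound this penalty for every example outside the coreset. Coreset examples enter only through affine bounds, which is affordable because there are few of them.

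**Theorem 3.4 (Optimality).** *If $E\ge1$, every randomized method with accuracy $\epsilon$ needs*

$$\Omega\Big(n\min\{E^{2/3},\sqrt d\}\big/\sqrt{\log(nd)}\Big)$$

*queries.*

**Discussion:** This bound covers every scoring rule, every choice of posterior and every number of samples. In the hard instance, each informative example looks like an ordinary one until its predecessor has been found.

## 4 Consequences: When Does Selection Help

**Corollary 4.1.** *Let $n\ge d^{C}$ and $\epsilon\ge 1/(nd^{1/4})$. The optimal number of queries is*

$$\tilde\Theta\Big(\min\Big\{\frac1{\epsilon^2},\ n+\Big(\frac{nd}{\epsilon^2}\Big)^{1/3}\Big\}\Big),$$

*and for oblivious methods it is $\tilde\Theta(\min\{\epsilon^{-2},\,n+\sqrt d/\epsilon\})$.*

This follows from the three theorems, the SGD rate, and the classical lower bound $\Omega(\min\{n,\epsilon^{-2}\})$ recalled in Appendix A.3.

| Accuracy | Without selection | With selection |
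|---|---|---|
| $\epsilon\ge n^{-1/2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\sqrt d/n\le\epsilon\le n^{-1/2}$ | $n$ | $n$ |
| $1/(nd^{1/4})\le\epsilon\le\sqrt d/n$ | $nE$ | $nE^{2/3}$ |

*Table 1: Optimal query counts, up to logarithms.*

In the worst case, selection gains at most logarithmic factors until the accuracy reaches $\sqrt d/n$. Below that threshold it gains a factor $E^{1/3}$.

## 5 Future Directions and Limitations

These results concern worst-case query complexity for convex losses. The additive term in Theorem 3.3 is a large polynomial, so the method is not a practical proposal, and optimality is proved only for $n\ge d^C$. Our upper and lower bounds for selection also do not match when $E>d^{3/4}$. It would be interesting to know whether the two-thirds law holds for $n$ close to $d$.

## A Appendix

### A.1 Related work

**Coreset methods.** Selection from posterior samples is the idea of Chang and Khanna [2025]. Coresets that are valid near the current weights and rebuilt during training appear in Huang et al. [2021] and Yang et al. [2023]. Inane et al. [2026] study the statistical limits of selection, whereas we study its cost in evaluations. Our pilot subset follows the sampling principle of Clarkson [1995].

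**Finite sums.** Woodworth and Srebro [2016] obtain the rate $n+\sqrt n/\epsilon$ with proximal oracles, which is tight in very high dimension. Arjevani and Shamir [2016] study oblivious methods for smooth sums. For losses that depend on all coordinates, the method of Ghadiri et al. [2024] uses $\tilde O(nd)$ queries. The exponent $2/3$ also arises in ball acceleration [Bubeck et al., 2019, Carmon et al., 2021]. There the number of rounds or passes scales with $\epsilon^{-2/3}$, whereas ours scales with $(n\epsilon)^{-2/3}$.

**Techniques.** We keep one model per example as in Mairal [2015], cut at means as in Bertsimas and Vempala [2004], and use a variant of the entropic barrier of Bubeck and Eldan [2015]. The momentum step follows accelerated proximal methods [Auslender and Teboulle, 2006, Allen-Zhu, 2017]. Theorem 3.4 combines the chains of Woodworth and Srebro with a version of the wall function of Bubeck et al. [2019]. The oblivious lower bound uses string guessing [Braun et al., 2017].

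### A.2 Tools

A quantity is *negligible* if it can be made at most $e^{-C\Lambda}$ for any prescribed constant $C$. Let $\pi$ be a compactly supported log-concave density with mean $\mu$ and covariance $\Sigma$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$, and let $\operatorname{sd}(\Delta)=\|\nabla\Delta\|_\Sigma$ for affine $\Delta$. The *gain* of a function $\Delta$ is $-\log\mathbb E_\pi e^{-\Delta}$. We use five standard facts.

**(F1)** A real log-concave variable $\xi$ with mean 0 and variance 1 has density at most 1, and satisfies $\Pr(\xi\ge0)\ge1/e$ and $\Pr(|\xi|>z)\le e^{1-z}$ [Lovász and Vempala, 2007, §5]. In particular, $\Pr(\xi>1/10)>1/4$.

**(F2)** The log-Laplace transform of $\pi$ is self-concordant [Bubeck and Eldan, 2015, Lemma 2]. By Nesterov [2004, §4.1], this has two consequences.

- An affine $\Delta$ with $\operatorname{sd}(\Delta)\le1/2$ has gain at least $\mathbb E_\pi\Delta-\operatorname{sd}(\Delta)^2$.
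- If $\beta=\|y-\mu\|_{\Sigma^{-1}}\le1/2$, some exponential tilt $\pi'$ of $\pi$ has mean $y$ and $\mathrm{KL}(\pi'\|\pi)\le\beta^2$.

**(F3)** Say that $\pi$ has *width* $\sigma$ if $\pi\propto e^{-U-\|w\|^2/2\sigma^2}$ with $U$ convex. Then $\log\mathbb E_\pi e^{f-\mathbb E_\pi f}\le G^2\sigma^2/2$ for every $G$-Lipschitz $f$ [Bobkov and Ledoux, 2000].

**(F4)** Let $K\subseteq\mathbb B$ be convex and contain a known ball of radius $e^{-O(\Lambda)}$. Let $\pi\propto e^{-U}1_K$, where $U$ is known, convex and $e^{O(\Lambda)}$-Lipschitz on $K$. With $\operatorname{poly}(d,\Lambda,1/\beta)$ membership tests, one can sample $\pi$ with negligible total variation error and estimate $\log\int_Ke^{-U}$ within $\beta$. One can also compute estimates with

$$\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\beta/10,\qquad \Sigma/2\preceq\hat\Sigma\preceq2\Sigma .$$

The failure probability is negligible [Lovász and Vempala, 2006, 2007].

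**(F5)** Let $D$ be a known convex body. Suppose each queried $y\in D$ is either accepted or yields an affine $\Delta_y$ with $\Delta_y(y)>\delta$ and oscillation at most $V$ on $D$, where $V\ge\delta$. Then $O(d\log(2V/\delta))$ queries find either an accepted point or a convex combination of the $\Delta_y$ that is at least $\delta/2$ on $D$.

To see this, query the centroid of $\{w\in D:\max_y\Delta_y(w)\le\delta\}$. Each rejection multiplies the volume of this set by at most $1-1/e$. If some $w\in D$ had $\max_y\Delta_y(w)<\delta/2$, the set would contain $w+\frac{\delta}{2V}(D-w)$. Once this is impossible, the minimax theorem gives the combination.

**Lemma A.1.** *Let $\pi'$ be log-concave with $\mathrm{KL}(\pi'\|\pi)\le1/50$. Let $\Delta$ be concave with $g=\mathbb E_{\pi'}\Delta\ge0$. Then $\Delta_+$ has gain at least $\min\{1,g\}/8$. If $\pi$ has width $\sigma$ and $\Delta$ is $2/\sigma$-Lipschitz, the gain is at least $g/128$.*

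*Proof.* The function $T(z)=\pi'(\Delta\ge z)$ is log-concave by Prékopa's theorem. Under $\pi'$, the variable $T(\Delta)$ stochastically dominates a uniform variable. Hence $\log T(g)\ge\mathbb E_{\pi'}\log T(\Delta)\ge-1$. Pinsker's inequality gives $\pi(\Delta\ge g)\ge1/4$. The gain is therefore at least $(1-e^{-g})/4\ge\min\{1,g\}/8$.

This also proves the second claim when $g\le16$. For $g>16$, (F3) gives a gain of at least $\mathbb E_\pi\Delta_+-2\ge g/4-2\ge g/8$. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** Apply the following lemma with $\Gamma=n\epsilon$.

**Lemma A.2.** *Let $n\epsilon\le\Gamma\le n$. With $O(n\Lambda(1+\sqrt d\,\Lambda/\Gamma))$ oblivious queries, and with probability $0.99$, one can find $\hat w\in\mathbb B$ with $L(\hat w)\le L^*+\Gamma$, and affine $\ell_i\le l_i$ with $\sum_i\ell_i\ge L^*-\Gamma$ on $\mathbb B$.*

*Proof.* Let $\varphi_i$ be the maximum of the known tangents of $l_i$, starting with the tangent at 0. Put $\Phi=\sum_i\varphi_i$, $H=Cd\Lambda$ and $t=1000H/\Gamma$. Define

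$$\pi_0\propto e^{-d\|w\|^2/2}1_{\mathbb B},\qquad \pi\propto e^{-t\Phi}\pi_0,\qquad \mathcal F=-\log\mathbb E_{\pi_0}e^{-t\Phi}.$$

At each step, query a uniformly random example at the mean $\mu$ of $\pi$.

We have $\mathcal F\ge t\,\mathbb E_\pi\Phi$, since the difference is $\mathrm{KL}(\pi\|\pi_0)$. Integrating over a copy of $\mathbb B$ shrunk toward a minimizer of $\Phi$ by the factor $1/(1+2tn)$ gives $\mathcal F\le t\min_{\mathbb B}\Phi+H$. Thus $Z=tL^*+H-\mathcal F$ is nonnegative, and initially $Z\le2tn+H$.

Let $\kappa_i$ be the tangent of $l_i$ at $\mu$. Apply Lemma A.1 to $\eta t(\kappa_i-\varphi_i)$, where $\eta=\min\{1,\sqrt d/t\}$. With $\varrho=\eta/(128n)$, the expected decrease of $Z$ is at least

$$\varrho t\,\big(L(\mu)-\mathbb E_\pi\Phi\big)\ \ge\ \varrho\big(t(L(\mu)-L^*)+Z-H\big).$$

After $O(\Lambda/\varrho)$ steps, $\mathbb EZ\le2H$. Let $\hat w$ be the average of the next $\lceil1/\varrho\rceil$ means. Summing the same inequality gives $\mathbb E L(\hat w)-L^*\le3H/t$. Also, $\min_{\mathbb B}\Phi\ge L^*-Z/t$. By Markov's inequality, both errors are at most $\Gamma$ with probability $0.99$. Finally, the minimax theorem gives convex combinations $\ell_i$ of tangents with $\min_{\mathbb B}\sum_i\ell_i=\min_{\mathbb B}\Phi$. ∎

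**A classical bound.** Every method needs $\Omega(\min\{n,\epsilon^{-2}\})$ queries. Take $l_i(w)=\pm w_1$ with independent signs of bias $\pm\gamma$, where $\gamma=C\max\{\epsilon,n^{-1/2}\}$. We may assume $\gamma\le 1/2$, as otherwise the bound is a constant. With probability $0.99$, an accurate output reveals the sign of the bias. Identifying this sign takes $\Omega(\gamma^{-2})$ observations. When $E\ge1$ we have $\epsilon\le n^{-1/2}$, so the bound is $\Omega(n)$.

**Oblivious lower bound.** By monotonicity and the classical bound, we may assume $400\le E\le d$. Take $b=\lceil3d/E\rceil$ disjoint blocks of $m=\lfloor E/4\rfloor$ coordinates, and independent uniform signs $\varsigma_k$. Block $j$ defines the loss

$$f_j(w)=\max_{k\in\text{block }j}\,(d^{-1/2}-\varsigma_kw_k)_+ .$$

Place these losses at uniformly random distinct indices, and make all other losses zero. Then $L^*=0$.

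To answer a query to $f_j$, reveal the signs in order of decreasing $|w_k|$, up to the first with $\varsigma_k\ne\operatorname{sign}(w_k)$. Here $\operatorname{sign}(0)=1$. That coordinate attains the maximum, so the revealed signs determine a valid answer. Each query reveals at most two new signs in expectation.

Suppose the method makes $Q\le nm/100$ queries. By obliviousness, $f_j$ receives $Q/n$ of them in expectation. Count the output as one more query to each block. All signs of block $j$ are then revealed with probability at most $2(Q/n+1)/m\le0.04$. If they are not all revealed, then $f_j(\hat w)\ge d^{-1/2}$. Hence, with probability at least $0.92$, $L(\hat w)\ge b/(2\sqrt d)>n\epsilon$. ∎

### A.4 Proof of Theorem 3.3

Set

$$s=\tfrac12E^{-2/3},\qquad \sigma=E^{-1/3}d^{-1/2},\qquad \alpha=\frac1{C\Lambda},\qquad \tau=2\alpha s,$$

$$M=\lceil C\Lambda\rceil,\qquad H=Cd\Lambda,\qquad P=\lceil\log_{4/3}(2/\epsilon)\rceil,\qquad A=6\cdot10^4PH .$$

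Then choose $\Pi=(dE\Lambda)^{C_0}$ with $C_0$ a large constant, and put

$$\zeta=\Pi^{-6},\qquad\varrho=\Pi^{-10},\qquad q=\Pi^{-C_1}.$$

The constant $C_1$ is chosen last. If $n<1/q$, a cutting-plane method on the full loss already meets the claimed bound. We therefore assume $q\ge1/n$. The analysis stops at the first failure of an estimate or concentration bound, and these failures have negligible total probability.

#### Step 1: the pilot body

Apply Lemma A.2 with $\Gamma=d$, and set $r_i=l_i-\ell_i\ge0$. These residuals are convex and 2-Lipschitz, and $\sum_ir_i(w^*)\le d$. Put each example in the pilot $\mathcal P$ independently with probability $q$. Define

$$h(w)=\max\Big\{\|w\|-1,\ \sum_{i\in\mathcal P}r_i(w)-200qd\Big\},\qquad K=\{h\le0\}.$$

With probability $0.99$, $\sum_{i\in\mathcal P}r_i(w^*)\le100qd$. Then $w^*\in K$ and $h((1-q/n)w^*)\le-q/n$. Cutting planes applied to $h$ find a point $c_0$ with $h(c_0)\le-q/(2n)$.

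Except with negligible probability,

$$\sum_{i=1}^n\min\{r_i(w),q\}\le H\quad\text{for all }w\in K. \tag{1}$$

Indeed, the left side is the expectation of $\sum_{i\in\mathcal P}\min\{r_i(w)/q,1\}$. If this expectation exceeds $H/2$, the sum is below $H/4$ with probability at most $e^{-H/16}$. Take a union bound over a $q/(2n)$-net of $\mathbb B$. At the net point nearest to any $w\in K$, the sum is at most $200d+1<H/4$. The expectation there is thus at most $H/2$, and (1) follows by Lipschitz continuity.

#### Step 2: the posterior and its center

Normalize volume so that $\mathbb B$ has volume one. For $c\in\operatorname{int}K$ and $p\in\mathbb R^d$, define the probability density

$$\nu_{c,p}(w)=\exp\Big(\psi(c,p)+\langle p,w-c\rangle-\frac{\|w-c\|^2}{2\sigma^2}\Big)1_K(w),$$

where $\psi(c,p)$ is the normalizing constant. Let $\phi(c)=\max_p\psi(c,p)$, and let $\nu_c$ be the density at the maximizing $p$. It has mean $c$.

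By Prékopa's theorem, $\psi$ is convex in $c$, so $\phi$ is convex. Writing $\operatorname{Ent}$ for differential entropy, every random $Y\in K$ satisfies

$$\mathrm{KL}(Y\|\nu_{c,p})=-\operatorname{Ent}(Y)-\langle p,\mathbb EY-c\rangle+\frac{\mathbb E\|Y-c\|^2}{2\sigma^2}-\psi(c,p). \tag{2}$$

Consequently,

$$\phi(c)=\min\Big\{-\operatorname{Ent}(Y)+\frac{\mathbb E\|Y-c\|^2}{2\sigma^2}:\ Y\in K,\ \mathbb EY=c\Big\}\ge0. \tag{3}$$

Call $y$ *deep* if $h(y)\le-\tau4^{-P}/(16n^2)$. Since $h$ is $2n$-Lipschitz, $K$ contains a ball of radius $e^{-O(\Lambda)}\le\sigma$ about each deep point. Taking $Y$ uniform on that ball in (3) gives $\phi(y)\le H$.

**Computing with $\phi$.** At a deep point $y$, we can find an affine $a\le\phi$ with $a(y)\ge\phi(y)-\beta$, and sample $\nu_y$ within total variation $1/20$. This takes $\operatorname{poly}(d,E,\Lambda,1/\beta)$ membership tests, as follows. We may assume $\beta\le1/100$. Write

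$$\Psi(\theta)=\log\int_Ke^{\langle\theta,w\rangle-\|w\|^2/2\sigma^2}\,dw,$$

so that $\phi=\Psi^*-\|\cdot\|^2/2\sigma^2$.

Start at $\theta=0$ and estimate the moments of the corresponding density by (F4). While $\|y-\hat\mu\|_{\hat\Sigma^{-1}}>\beta$, add to $\theta$ the positive multiple of $\hat\Sigma^{-1}(y-\hat\mu)$ with $\hat\Sigma$-norm $\beta/8$, and estimate again. By (F2), each step raises $\langle\theta,y\rangle-\Psi(\theta)$ by at least $\beta^2/16$. The total possible increase is at most $H+\sigma^{-2}$.

At termination, (F2) bounds the relative entropy from $\nu_y$ to the current density by $4\beta^2$. This gives the sampler. The tangent of $\phi$ at the current mean $\mu$ is

$$w\mapsto\langle\theta-\mu/\sigma^2,w\rangle-\Psi(\theta)+\|\mu\|^2/2\sigma^2,$$

and its error at $y$ is at most that relative entropy. Estimate its coefficients by (F4) and subtract a bound on the estimation error over $\mathbb B$. All slopes are $e^{O(\Lambda)}$ because $y$ is deep.

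**Centers.** A deep point $c$ is a *$\Gamma$-center with slope $p$* if $L(c)\le L^*+\Gamma$ and some affine $a\le\phi$ with $\nabla a=p$ satisfies

$$a(c)\ge\phi(c)-\tau A,\qquad a(w^*)\ge-A. \tag{4}$$

To obtain a first center, minimize $\phi$ within $\tau d$ over $\tau c_0+(1-\tau)K$ by cutting planes. By (3), shrinking toward $c_0$ raises $\phi$ by at most $2\tau d$. The result is therefore a $2n$-center with slope 0, witnessed by $a\equiv\inf\phi$.

**Lemma A.3.** *If $c$ is a $\Gamma$-center with slope $p$ and $X\sim\nu_c$, then*

$$\mathrm{KL}\big((1-s)X+sw^*\,\big\|\,\nu_{c,p}\big)\le6sA .$$

*Proof.* Apply (2) and (3) to $Y\sim\nu_{c,p}$. This gives

$$\psi(c,p)\ge\phi(\mathbb EY)-\langle p,\mathbb EY-c\rangle\ge a(c).$$

Now apply (2) to $(1-s)X+sw^*$. Its relative entropy is at most

$$\phi(c)-a(c)+2sd+s\big(a(c)-a(w^*)\big)+2s^2/\sigma^2 .$$

By (4), this is at most $\tau A+2sd+s(H+A)+sd\le6sA$. ∎

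#### Step 3: a phase

A phase turns a $\Gamma$-center $c$ with slope $p$, where $\Gamma\ge n\epsilon$, into a $\frac34\Gamma$-center. Set

$$t=\frac{2sd}{\Gamma}\le\frac1\sigma,\qquad\omega=\frac\Gamma{100H},\qquad\delta=\frac{t\tau\Gamma}{1000},\qquad u=\frac{c+w^*}2 .$$

The phase works with the objective $F=L+\chi+\omega\phi$, where

$$\chi(w)=2\Gamma\Big(1+\frac{3\,h\big(c+\frac43(w-c)\big)}{|h(c)|}\Big)_+ .$$

The penalty $\chi$ is convex and vanishes at $c$ and $u$. Moreover, $\chi(w)\le2\Gamma$ implies $w\in\frac14c+\frac34K$.

The phase has $N=5\lceil20A/(\tau d)\rceil$ stages. Initially $x_0=c$, and $\pi_0$ is the law of $c+\alpha(Y-c)$ for $Y\sim\nu_{c,p}$. We maintain two properties.

- $x_k\in K$ and $F(x_k)\le L^*+2\Gamma$. Hence $x_k\in\frac14c+\frac34K$.
- $\pi_k$ has width $\sigma$ and support $(1-\tau)x_k+\tau c+\alpha(K-c)$, which lies in $\frac18c+\frac78K$.

The next center will be one of the $x_k$, so $|h|$ at the center falls by at most a factor of 4 per phase. Thus $u$ and all points of these supports are deep.

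For the analysis, let $X\sim\nu_c$, and let $Q_k$ be the law of

$$(1-\tau)x_k+\tau u+\alpha(1-s)(X-c).$$

Write $\mathrm{KL}_k=\mathrm{KL}(Q_k\|\pi_k)$. Since $\tau=2\alpha s$, Lemma A.3 gives $\mathrm{KL}_0\le6sA$. We also maintain $\mathrm{KL}_k\le6sA+3t\Gamma k$. We may therefore choose $C_0$ so that

$$\Pi\ge\max\big\{10^5,\ 1/\delta,\ CtMH,\ \mathrm{KL}_k+2t\Gamma+td+\delta\big\}\quad\text{for all }k\le N .$$

#### Step 4: selection in stage $k$

Draw $X_1,\dots,X_M$ independently from the approximate sampler for $\nu_c$. Define

$$m_i=\max_{j\le M}r_i\Big(x_k+\frac{X_j-c}4\Big),\qquad S=\{i:m_i>q\}.$$

All these points lie in $K$, so (1) gives

$$|S|\le MH/q,\qquad\sum_{i\notin S}m_i\le MH. \tag{5}$$

**Lemma A.4 (Certificate).** *Except with negligible probability, the following holds simultaneously for all $i$, all $0\le\alpha'\le\alpha$, and all $\varphi$ that are maxima of $R$ affine minorants of $l_i$:*

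$$\mathbb E\,\varphi\big(x_k+\alpha'(X-c)\big)\le l_i(x_k)+m_i+4R\,e^{1-1/(40\alpha)} .$$

*Proof.* Each draw reaches the upper quartile of $r_i(x_k+(X-c)/4)$ with probability at least $1/5$. So, except with probability $n(4/5)^M$, this variable exceeds $m_i$ with probability at most $1/4$, for every $i$.

Let $\kappa\le l_i$ be affine. Put $f=\kappa-\ell_i\le r_i$, and let $\varsigma\le4$ be the standard deviation of $f(X)$. By (F1), $f(x_k)+\varsigma/40\le m_i$. The tail bound in (F1) then gives

$$\mathbb E\big(f(x_k+\alpha'(X-c))-m_i\big)_+\le4e^{1-1/(40\alpha)} .$$

Sum over the $R$ minorants, and use $\mathbb E\,\ell_i(x_k+\alpha'(X-c))=\ell_i(x_k)\le l_i(x_k)$. ∎

#### Step 5: training in stage $k$

The stage maintains a model

$$\Phi=\lambda+\sum_{i\notin S}\varphi_i,\qquad\lambda=\lambda_S+\omega a .$$

Here $\lambda_S\le\sum_{i\in S}l_i+\chi$ and $a\le\phi$ are affine. For $i$ in a set $J$ of *promoted* examples, $\varphi_i$ is a maximum of affine minorants of $l_i$. For the other $i\notin S$, it is a single affine minorant. Initially $J=\emptyset$, $\varphi_i=\ell_i$, $\lambda_S=\sum_{i\in S}\ell_i$ and $a=0$. Let

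$$\pi\propto e^{-t\Phi}\pi_k,\qquad\mathcal F=-\log\mathbb E_{\pi_k}e^{-t\Phi}.$$

Adding $\Delta$ to $t\Phi$ increases $\mathcal F$ by the gain of $\Delta$. For every law $Q$,

$$\mathcal F=\mathrm{KL}(Q\|\pi_k)-\mathrm{KL}(Q\|\pi)+t\,\mathbb E_Q\Phi. \tag{6}$$

For a point $y$, let $\kappa_y$ be the tangent of $\sum_{i\in S}l_i+\chi$ at $y$, plus $\omega$ times an affine minorant of $\phi$ from Step 2. We compute the latter accurately enough that

$$\tilde F(y):=\kappa_y(y)+\sum_{i\notin S}l_i(y)\in[F(y)-\delta/t,\ F(y)].$$

Each round computes $\hat\mu,\hat\Sigma$ for $\pi$ by (F4) with $\beta=\zeta$, and sets $D=\{y:\|y-\hat\mu\|_{\hat\Sigma^{-1}}\le\zeta\}$. Then

$$\mu+\tfrac\zeta2\Sigma^{1/2}\mathbb B\subseteq D\subseteq\mu+2\zeta\Sigma^{1/2}\mathbb B. \tag{7}$$

By (F2), $D$ lies in the support of $\pi$. Run (F5) on $D$ with $\Delta_y=t(\kappa_y-\lambda)$, accepting $y$ if $\Delta_y(y)\le\delta$. There are two outcomes.

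**Coreset round.** No point is accepted, and we obtain a convex combination $\Delta$ that is at least $\delta/2$ on $D$. Add $\gamma\Delta$ to $t\lambda$, where $\gamma=\min\{1,\zeta/(8\|\nabla\Delta\|_{\hat\Sigma})\}$. This preserves the form of $\lambda$.

**Batch round.** A point $y$ is accepted. With probability $\varrho$, compute $\tilde F(y)$ by a full pass and *record* $y$. Next choose one of the two classes, promoted or unpromoted, by a fair coin. Put each of its members in a batch $I$ independently with probability $\varrho$, and query their tangents $\kappa_i$ at $y$. Let $\Delta=t\sum_{i\in I}(\kappa_i-\varphi_i)$.

- If the class is promoted, set $\varphi_i\leftarrow\max\{\varphi_i,\kappa_i\}$ for $i\in I$.
- If it is unpromoted and $\|\nabla\Delta\|_{\hat\Sigma}>\zeta$, make the same update and promote all of $I$.
- Otherwise, set $\varphi_i\leftarrow\kappa_i$ for $i\in I$ if $\Delta(y)\ge5\zeta^2$, and change nothing if not.

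The stage ends after $\lceil C\Lambda/\varrho\rceil$ batch rounds. The point $x_k$, with its stored value of $\tilde F$, counts as recorded from the start. Let $x_{k+1}$ be the recorded point with the least $\tilde F$. Let $\pi_{k+1}$ be the final $\pi$ translated by $(1-\tau)(x_{k+1}-x_k)$, and let $a_k$ be the final $a$.

**Lemma A.5.** *Except with negligible probability, the stage has at most $100\Pi/\zeta^2$ coreset rounds, and*

$$F(x_{k+1})\le(1-\tau)(L+\chi+\omega a_k)(x_k)+\tau(L+\omega a_k)(u)+\frac{\mathrm{KL}_k-\mathrm{KL}_{k+1}+10\delta}{t}. \tag{8}$$

*Proof.* **(i) Every update has nonnegative gain.** This is clear when a maximum is taken. We need three quantitative bounds.

- In a coreset round, (7) gives $\mathbb E_\pi\Delta\ge\delta/2+\zeta\operatorname{sd}(\Delta)/2$, and $\gamma\operatorname{sd}(\Delta)\le\zeta/4$. By (F2), the gain is at least $\gamma\delta/2+\gamma\zeta\operatorname{sd}(\Delta)/4\ge\zeta^2/50$.
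- In a promotion, $t\Phi$ increases by at least $\Delta_+$, with $\Delta(y)\ge0$ and $\operatorname{sd}(\Delta)\ge\zeta/\sqrt2$. By (7) and (F1), $\pi(\Delta\ge\zeta/30)\ge1/4$. The gain is at least $\zeta/240$.
- In a replacement, $\operatorname{sd}(\Delta)\le\sqrt2\,\zeta$. By (7) and (F2), the gain is at least $\Delta(y)-5\zeta^2\ge0$.

**(ii) Promotions cost little.** A draw from $Q_k$ has the form $(1-\tau)(x_k+\alpha'(X-c))+\tau u$ with $\alpha'\le\alpha$. Use convexity and Lemma A.4 for the promoted examples, and linearity for the other terms. The model has $e^{O(\Lambda)}$ affine pieces, so the exponential error terms are negligible. At all times, therefore,

$$\mathbb E_{Q_k}\Phi\le(1-\tau)(L+\chi+\omega a)(x_k)+\tau(L+\omega a)(u)+\sum_{i\in J}m_i+\frac\delta{2t}. \tag{9}$$

Initially $\mathcal F\ge t(L^*-d)$. By (6) and (9), the total gain so far is at most $\Pi+t\sum_{i\in J}m_i$.

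Outside $S$ we have $m_i\le q\le\varrho$. So (5) and Chernoff's bound give $t\sum_{i\in I}m_i\le\varrho\Pi$ for every batch. After $j$ promotions, it follows that $j\zeta/240\le\Pi+j\varrho\Pi$, whence $j\le480\Pi/\zeta$. Consequently,

$$t\sum_{i\in J}m_i\le480\,\Pi^{-2}\le\delta/2. \tag{10}$$

The total gain is thus at most $2\Pi$. Together with (i), this bounds the number of coreset rounds.

**(iii) The model catches up with the loss.** Let $Z$ be the least recorded value of $t\tilde F$ minus $\mathcal F$. It never increases, and initially $Z\le\Pi$. We claim that, while $Z\ge8\delta$, a batch round reduces $Z_+$ by at least $\varrho Z/10^4$ in expectation.

If $t\tilde F(y)-\mathcal F\le Z/2$, recording $y$ halves $Z$. This happens with probability $\varrho$, so the claim holds.

Otherwise, let $\pi'$ be the tilt of $\pi$ with mean $y$. By (F2), $\mathrm{KL}(\pi'\|\pi)\le4\zeta^2\le\delta$, so (6) gives $t\,\mathbb E_{\pi'}\Phi\le\mathcal F+\delta$. Put $g_i=t(l_i(y)-\mathbb E_{\pi'}\varphi_i)$. Since $y$ was accepted,

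$$\sum_{i\notin S}g_i\ge t\tilde F(y)-\mathcal F-2\delta\ge Z/4 .$$

In one of the two classes, we can therefore choose numbers $0\le g_i'\le(g_i)_+$ with sum $Z/8$. Suppose the coin picks this class, and set

$$G=\max\Big\{\min\Big\{1,\sum_{i\in I}g_i'\Big\},\ \max_{i\in I}g_i'\Big\}\le Z/8,$$

with $G=0$ if $I$ is empty.

The gain is at least $G/128-5\zeta^2$. When maxima are taken, this follows from Lemma A.1: apply its first part to the sum of $t(\kappa_i-\varphi_i)$ over those $i\in I$ with $g_i>0$, and its second part to each term. Each term is $2/\sigma$-Lipschitz because $t\le1/\sigma$. In the remaining case, it follows from (i) and $\Delta(y)\ge G$.

To bound $\mathbb EG$, observe that

$$2G\ge\sum_{i\in I}g_i'\cdot1\Big[\sum_{j\in I\setminus\{i\}}g_j'\le1\Big].$$

This is clear if $\sum_{i\in I}g_i'\le2$, and otherwise at most one indicator is nonzero. Independence and Markov's inequality give

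$$\mathbb EG\ge\frac12\cdot\frac{\varrho Z}8\Big(1-\frac{\varrho Z}8\Big)\ge\frac{\varrho Z}{32}.$$

The expected reduction of $Z_+$ is thus at least $\frac12(\varrho Z/4096-5\zeta^2)\ge\varrho Z/10^4$. This proves the claim.

At the end of the stage, $Z\le8\delta$ except with negligible probability. Hence $tF(x_{k+1})\le\mathcal F+9\delta$. The laws $Q_k$ and $\pi$ undergo the same translation, so $\mathrm{KL}(Q_k\|\pi)=\mathrm{KL}_{k+1}$. Combining (6), (9) and (10) proves (8). ∎

The invariants are preserved. The values $\tilde F(x_k)$ never increase, so $F(x_{k+1})\le F(c)+\delta/t\le L^*+2\Gamma$. Reweighting by $e^{-t\Phi}$ preserves the width, and the translation gives the required support. Finally, (8) implies $\mathrm{KL}_{k+1}\le\mathrm{KL}_k+3t\Gamma$.

#### Step 6: the next center

Define the nonnegative quantities

$$e_k=L(x_k)-L^*,\qquad b_k=\frac{1-\tau}\tau(\phi-a_k)(x_k)+H-a_k(u).$$

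Since $L(u)\le L^*+\Gamma/2$, inequality (8) gives

$$\tau(e_k+\omega b_k)\le F(x_k)-F(x_{k+1})+\frac{\mathrm{KL}_k-\mathrm{KL}_{k+1}}t+0.52\,\tau\Gamma .$$

Sum over $0\le k<N$, using $\mathrm{KL}_0/t\le3A\Gamma/d$ and $\tau N\ge100A/d$. We obtain

$$\frac1N\sum_{k<N}(e_k+\omega b_k)\le0.6\,\Gamma .$$

Evaluate every $L(x_k)$, and choose $k$ uniformly from the fifth of the indices with the smallest values. Each such index has $e_k\le\frac34\Gamma$. The average of $b_k$ over these indices is at most $3\Gamma/\omega=300H$. So $b_k\le A/2$ with probability at least $1-1/(100P)$. In that event,

$$(\phi-a_k)(x_k)\le\tau A,\qquad a_k(w^*)=2a_k(u)-a_k(c)\ge H-2b_k\ge-A .$$

Thus $x_k$ is a $\frac34\Gamma$-center with slope $\nabla a_k$. After $P$ phases, the center satisfies $L(c)\le L^*+n\epsilon$.

#### Step 7: the query count

There are $PN=O(E^{2/3}\Lambda^4)$ stages. In each, selection, batches and full passes use $O(n\Lambda)$ queries in expectation. The initial oblivious run uses $O(n\Lambda^2)$.

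All remaining queries evaluate either $h$ or the sum over $S$. There are at most $\Pi^{C_2}$ such evaluations. The constant $C_2$ does not depend on $C_1$, because $q$ enters their number only through $\log(1/q)\le\Lambda$.

Choose $C_1\ge\max\{C_2,10\}$. The pilot then costs at most $\Pi^{C_2}qn\le n$ queries in expectation. By (5), the coresets cost at most $\Pi^{C_2}MH/q=(dE\Lambda)^{O(1)}$.

Stop the method if it exceeds 100 times these bounds. This cutoff, Lemma A.2, the pilot event and Step 6 each contribute a failure probability of at most $0.01$. All other failures are negligible, so the method succeeds with probability above $2/3$. ∎

### A.5 Proof of Theorem 3.4

We give a random instance on which every deterministic method with a small budget fails with probability above $1/3$. Put

$$\vartheta=\sqrt{\frac{40\log(nd)}d},\qquad N=\Big\lfloor\min\Big\{\frac1\vartheta,\ \Big(\frac E{24\vartheta\sqrt d}\Big)^{2/3}\Big\}\Big\rfloor .$$

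If $N<6$, the classical bound $\Omega(n)$ suffices. Otherwise, we show that $nN/800$ queries are not enough. Set

$$b=\lfloor(\vartheta N)^{-2}\rfloor,\qquad\gamma=b^{-1/2}N^{-3/2},\qquad\rho=\frac\gamma{2\vartheta}.$$

Then $b\ge1$ and $bN\le d/2\le n/2$.

**The instance.** Draw a uniformly random orthonormal family $V=\{v_{j,k}:j\le b,\ k\le N\}$. For $U\subseteq V$, define

$$\|w\|_U=\max\big\{\langle z,w\rangle:\ \|z\|\le1,\ |\langle z,v\rangle|\le\vartheta\text{ for all }v\in U\big\},$$

and let $z_U(w)$ be the maximizer of least norm. The *wall* is $W_U(w)=(\|w\|_U-\rho)_+$. Its chosen subgradient is $z_U(w)$ where it is positive, and zero elsewhere. Chain $j$ consists of the *links*

$$f_{j,1}(w)=\tfrac12\big(N\gamma-\langle v_{j,1},w\rangle-\gamma\big),\qquad f_{j,k}(w)=\tfrac12\big(\langle v_{j,k-1}-v_{j,k},w\rangle-\gamma\big)\quad(k\ge2).$$

Assign the links to uniformly random distinct examples. An example holding a link has loss $\max\{W_V,f_{j,k}\}$, and the oracle breaks ties in favor of the wall. Every other example has loss $W_V$. All losses are nonnegative, convex and 1-Lipschitz.

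The point $w^*=\gamma\sum_{j,k}(N-k)v_{j,k}$ lies in $\mathbb B$, and every link vanishes there. Also $\|w^*\|_V\le\vartheta\gamma bN^2/2\le\rho$. Hence $L^*=0$.

**An ideal oracle.** Keep counters $k_j$, initially zero, and let $U=\{v_{j,k}:k\le k_j\}$. If the queried example holds a link $(j,k)$ with $k\le k_j+1$, answer according to $\max\{W_U,f_{j,k}\}$. If moreover $k=k_j+1$, increase $k_j$ afterwards and call the link *found*. Answer every other query according to $W_U$.

Condition on the assignment, the past answers and the vectors in $U$. The remaining vectors then form a uniform orthonormal family in $U^\perp$, which has dimension at least $d/2$. Also, $\|w\|_U$ is at least the length of the projection of $w$ onto $U^\perp$. By concentration on the sphere, the next query point $w$ satisfies

$$|\langle v,z_U(w)\rangle|\le\vartheta\quad\text{and}\quad|\langle v,w\rangle|\le\vartheta\|w\|_U\qquad\text{for all }v\in V\setminus U, \tag{11}$$

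except with probability at most $4de^{-\vartheta^2d/4}=4d(nd)^{-10}$. So with probability $0.99$, (11) holds at every query and at the output $\hat w$.

Under (11), $z_U(w)$ is feasible for the problem defining $\|w\|_V$. The two walls therefore have the same value and chosen subgradient at $w$. For $k\ge k_j+2$, we also have

$$f_{j,k}(w)\le\vartheta\|w\|_U-\gamma/2=\vartheta(\|w\|_U-\rho)\le W_U(w).$$

Thus the ideal and true oracles give the same answers.

**Few chains advance.** In the ideal process, link $(j,k)$ *opens* when $k_j$ reaches $k-1$. Call it *fast* if it is found within $n/200$ queries of opening.

Condition on $V$ and on the positions of all other links. The position of this link is uniform over at least $n/2$ examples. Until it is found, its example answers like an example with no link, so the queries do not depend on its position. Hence the link is fast with probability at most $1/100$.

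With at most $nN/800$ queries, each chain has at most $N/4$ found links that are not fast. A chain with $k_j\ge N/2$ therefore has at least $N/4$ fast links. By Markov's inequality, with probability at least $0.92$, at least half of the chains end with $k_j<N/2$.

**The final loss.** For such a chain, the first $k_j+1$ links telescope. Using (11) and $N\ge6$,

$$\sum_{k\le k_j+1}f_{j,k}(\hat w)=\tfrac12\big((N-k_j-1)\gamma-\langle v_{j,k_j+1},\hat w\rangle\big)\ge\frac{N\gamma}8-\frac\vartheta2W_V(\hat w).$$

At least $n/2\ge b$ examples have loss exactly $W_V(\hat w)$, and they absorb the negative terms. Hence, with probability at least $0.9$,

$$L(\hat w)\ge\frac{bN\gamma}{16}=\frac1{16}\sqrt{\frac bN}\ge\frac1{16\sqrt2\,\vartheta N^{3/2}}>\frac{\sqrt d}E=n\epsilon .$$

Since $N=\Omega\big(\min\{E^{2/3},\sqrt d\}/\sqrt{\log(nd)}\big)$, the theorem follows. ∎
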